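\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Thompson Sampling has Bayesian regret at most $0.9\sqrt{n(K-1)}$ for every prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Thompson Sampling in the stochastic $K$-armed bandit with rewards in $[0,1]$ and an arbitrary prior. Bubeck and Liu bounded its Bayesian regret after $n$ rounds by $14\sqrt{nK}$, and Lattimore and Szepesv\'ari reduced this to $\sqrt{2nK}$. We prove the bound $0.9\sqrt{n(K-1)}$ for all $n$ and $K$. The constant cannot be lowered below $\gamma=0.685\ldots$, and $\gamma$ is the exact asymptotic constant for priors under which the means take two values. Our bound follows from the prior-dependent inequality $\BR_n\le 0.9\sum_i\sqrt{np_i(1-p_i)}$, where $p_i$ is the prior probability that arm $i$ is the best. Once its terms are truncated, this inequality is optimal among all strategies up to a numerical factor, for every $n$ and every $(p_1,\dots,p_K)$.
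\end{abstract}

\section{Introduction}

We work in the following Bayesian bandit model. A parameter $\theta$ is drawn from a known prior $\pi_0$. Given $\theta$, all rewards are independent, and those of arm $i\in[K]$ have a common law on $[0,1]$ with mean $\mu_i(\theta)$. We fix a measurable choice $i^*(\theta)$ of an arm with the largest mean. Random tie-breaking is covered by including its seed in $\theta$. In round $t$ the agent selects an arm $I_t$, using the history $H_t$ of earlier pulls and rewards together with independent randomness, and observes a fresh reward from that arm. Let $T_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds. The Bayesian regret is
\[
\BR_n=\E\sum_{t=1}^n\big(\mu_{i^*(\theta)}(\theta)-\mu_{I_t}(\theta)\big).
\]
Let $\pi_t$ be the posterior given $H_t$, so that $\pi_1=\pi_0$. Thompson Sampling \cite{Tho33} plays $I_t=i^*(\theta^{(t)})$, where $\theta^{(t)}$ is a fresh sample from $\pi_t$. The prior may correlate the arms in any way. Throughout, $p_i=\pi_0(i^*=i)$.

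Russo and Van Roy \cite{RVR14} gave a bound of order $\sqrt{nK\log n}$ for Thompson Sampling that holds for all priors. Bubeck and Liu \cite{BL13} removed the logarithm and obtained $14\sqrt{nK}$, which they compared with the lower bound $\frac1{20}\sqrt{nK}$ valid for all strategies. Later progress came from the information ratio. With it, Russo and Van Roy \cite{RVR16} proved $\BR_n\le\sqrt{nK\,\mathrm{Ent}(p)/2}$, where $\mathrm{Ent}(p)\le\log K$ is the Shannon entropy. Lattimore and Szepesv\'ari \cite{LS19} replaced the entropy by the potential $\sum_i\sqrt{p_i}$, which goes back to \cite{AB09}, and proved $\BR_n\le\sqrt{2nK}$. To our knowledge $\sqrt2$ is the best published constant valid for all $K$. The method is related to mirror descent in \cite{ZL19}, and it is applied to informative priors, with other Tsallis entropies, in \cite{BS20}. Devraj, Van Roy and Xu \cite{DVX21} point out that bounding the information ratio uniformly in time is wasteful.

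Our main result, in Section~\ref{sec:upper}, is
\[
\BR_n\le0.9\sum_{i=1}^K\sqrt{np_i(1-p_i)}\le0.9\sqrt{n(K-1)}.
\]
The last expression is smaller than all the prior-free upper bounds above for every $n\ge 2$ and $K\ge3$. (For $K=2$ the entropy bound $\sqrt{n\log2}$ remains slightly better.) The potentials mentioned above depend only on the posterior law of $i^*$, and the resulting bounds also hold for nonstationary rewards. To get a constant below $1$ we use that the means do not change with time, so that the posterior expectation of $e^{\lambda\mu_i}$ is a martingale.

Two further results limit the room for improvement. In Section~\ref{sec:two} we find the exact asymptotic constant $\gamma=0.685\ldots$ of Thompson Sampling for priors under which the means take two values. The best constant over all priors therefore lies in $[\gamma,0.9]$. This locates it within a factor $1.32$, but we do not determine it. In Section~\ref{sec:prior} we show that the dependence on $p$ in our bound cannot be improved by any strategy, apart from a numerical factor.

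\section{An improved prior-free regret bound for Thompson Sampling}\label{sec:upper}

\begin{theorem}\label{th:main}
For all $n$ and $K$, and every prior on reward distributions in $[0,1]$, the Bayesian regret of Thompson Sampling obeys
\[
\BR_n\le\sum_{i=1}^K\min\Big\{np_i(1-p_i),\ 0.9\sqrt{np_i(1-p_i)}\Big\}\le0.9\sqrt{n(K-1)}.
\]
\end{theorem}

The first bound has no explicit dependence on $K$. For instance, when $p_i\propto i^{-3}$ it is $O(\sqrt n)$, whereas the entropy bound is of order $\sqrt{nK}$.

\begin{proof}
There are five steps. The first four reduce the theorem to an inequality between real numbers, and the last one proves that inequality. We write $\pi(g)=\int g\,d\pi$.

\step{Step 1: splitting the regret over the arms.}
Given $H_t$, the arm $I_t$ is independent of $\theta$ and has the law of $i^*$. The conditional expected regret in round $t$ is therefore $\sum_i r_i(\pi_t)$, where
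\[
r_i(\pi)=\pi(\mu_i\one_{i^*=i})-\pi(i^*=i)\,\pi(\mu_i).
\]
From now on fix $i$, and put $A=\{i^*=i\}$, $u=\pi(A)$ and $v=1-u$. Then $r_i(\pi)=0$ if $uv=0$, and otherwise
\[
r_i(\pi)=uv\,d_0,\qquad d_0=\pi(\mu_i\mid A)-\pi(\mu_i\mid A^c)\le1.
\]
Since $\pi_t(A)$ is a martingale, Jensen's inequality gives $\E\, r_i(\pi_t)\le p_i(1-p_i)$. Also $\sum_i\sqrt{p_i(1-p_i)}\le\sqrt{K-1}$ by Cauchy--Schwarz. It remains to prove
\begin{equation}\label{eq:goal}
\E\sum_{t=1}^n r_i(\pi_t)\le0.9\sqrt{np_i(1-p_i)}.
\end{equation}

\step{Step 2: the effect of one observation.}
Let $f$ be continuous, concave and nondecreasing on $[0,\infty)$, with $f(0)=0$ and $f(\xi)=o(\xi)$ at infinity. Its perspective $\bar f(a,b)=bf(a/b)$, with $\bar f(a,0)=0$, is concave and homogeneous of degree one. Let $g,h\ge0$ be bounded functions of $\theta$, and let $\pi'$ be the update of $\pi$ after one pull. Whichever arm is pulled, Jensen's inequality gives
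\begin{equation}\label{eq:jensen}
\E\,\bar f(\pi'(g),\pi'(h))\le\bar f(\pi(g),\pi(h)).
\end{equation}

Suppose now that arm $i$ is pulled and that $\pi(g),\pi(h)>0$. Let $\nu_g$ be the law of the reward $X$ when $\theta$ has law $g\,d\pi/\pi(g)$, and define $\nu_h$ likewise. Let
\[
d=\frac{\pi(g\mu_i)}{\pi(g)}-\frac{\pi(h\mu_i)}{\pi(h)}
\]
be the difference of their means. Put $s=\pi(g)/\pi(g+h)$, $\nu=s\nu_g+(1-s)\nu_h$ and $S=s\,\mathrm d\nu_g/\mathrm d\nu$. Bayes' rule and homogeneity give
\begin{equation}\label{eq:bayes}
\E\,\bar f(\pi'(g),\pi'(h))=\pi(g+h)\,\E_\nu\,\bar f(S,1-S),\qquad \E_\nu S=s.
\end{equation}

Let $\mathcal M$ be the class of finite functions of the form $f(\xi)=\int\frac{\xi}{\xi+w}\,M(\mathrm dw)$, with $M$ a positive measure on $(0,\infty)$. We claim that for $f\in\mathcal M$ and $\xi=\pi(g)/\pi(h)$,
\begin{equation}\label{eq:pinsker}
\bar f(\pi(g),\pi(h))-\E\,\bar f(\pi'(g),\pi'(h))\ge-2\pi(h)\,\xi^2f''(\xi)\,d^2.
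\end{equation}
This is a Pinsker inequality for $f$-divergences, of the kind studied in \cite{Gil10}, and it has a short proof. By linearity, and after replacing $g$ by $g/w$, it is enough to treat $f(\xi)=\xi/(1+\xi)$. By \eqref{eq:bayes} the left side is then $\pi(g+h)\operatorname{Var}_\nu S$, while the right side is $4\pi(g+h)s^2(1-s)^2d^2$. Since $\operatorname{Cov}_\nu(S,X)=s(1-s)d$ and $\operatorname{Var}_\nu X\le1/4$, Cauchy--Schwarz proves the claim.

The functions $\sqrt\xi$, $\xi/\sqrt{1+\xi}$ and $\sqrt{1+\xi}-1$ belong to $\mathcal M$. Their measures $M$ have densities proportional to $w^{-1/2}$, $(w-1)^{-1/2}\one_{w>1}$ and $w^{-1}(w-1)^{1/2}\one_{w>1}$ respectively.

\step{Step 3: the potential.}
For $\lambda\ge0$ let
\[
f_\lambda(\xi)=2\Big(\sqrt{\xi+\lambda^2}-\lambda\Big)+\frac{3\xi}{\sqrt{\xi+\lambda^2}}.
\]
We have $f_0(\xi)=5\sqrt\xi$, and $f_\lambda(\xi)=\lambda f_1(\xi/\lambda^2)$ for $\lambda>0$. Hence $f_\lambda\in\mathcal M$. For a remaining time $\tau\ge0$, define
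\begin{align*}
\Psi_\tau(\pi,\lambda)&=\bar f_\lambda(\tau u,v)+\sqrt{\tau\,\pi\big(\one_Ae^{7\lambda\mu_i/3}\big)\,\pi\big(\one_{A^c}e^{-7\lambda\mu_i/3}\big)},\\
V_\tau(\pi)&=\frac3{20}\inf_{\lambda\ge0}\Psi_\tau(\pi,\lambda).
\end{align*}
Then $V_0=0$, and the choice $\lambda=0$ shows that $V_n(\pi_0)\le0.9\sqrt{np_i(1-p_i)}$. Thus \eqref{eq:goal} follows by telescoping once we show that, for $\tau\ge1$,
\begin{equation}\label{eq:drift}
r_i(\pi_t)\le V_\tau(\pi_t)-\E\big[V_{\tau-1}(\pi_{t+1})\mid H_t\big].
\end{equation}
With $\lambda$ frozen at $0$ the potential would be a multiple of $\sqrt{\tau uv}$, and the computation below would give the constant $1$. The further gain comes from the optimality condition for $\lambda$, which restricts the possible values of $d_0$.

\step{Step 4: the decrease of the potential.}
Write $\pi=\pi_t$. By \eqref{eq:jensen} and monotonicity in $\tau$, the right side of \eqref{eq:drift} is nonnegative. We may therefore assume $uv>0$ and $d_0>0$. Put $q=\tau u/v$ and
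\[
\psi(\lambda)=\tfrac12\log\pi\big(e^{7\lambda\mu_i/3}\mid A\big)+\tfrac12\log\pi\big(e^{-7\lambda\mu_i/3}\mid A^c\big),
\]
so that
\[
\Psi_\tau(\pi,\lambda)=v\big(f_\lambda(q)+\sqrt q\,e^{\psi(\lambda)}\big).
\]
The function $\psi$ is convex, with $\psi(0)=0$ and $\psi'(0)=\frac76d_0>0$. Hence $\psi(\lambda)\to\infty$, and the infimum over $\lambda$ is attained. Fix a minimizer $\lambda$ and set
\[
z=\frac\lambda{\sqrt q},\quad x=\frac z{\sqrt{1+z^2}},\quad\kappa=\sqrt{1-x^2},\quad
\eta=e^{\psi(\lambda)},\quad D=\sqrt q\,\psi'(0),\quad\widetilde D=\sqrt q\,\psi'(\lambda).
\]
Note that $x\in[0,1)$ and $z=x/\kappa$. Differentiation gives
\[
\partial_\lambda f_\lambda(q)=-P,\qquad qf_\lambda'(q)=\tfrac12\sqrt q\,G,\qquad -q^2f_\lambda''(q)=\tfrac14\sqrt q\,L,
\]
where
\[
P=2+x-3x^3=(1-x)(2+3x+3x^2),\qquad G=\kappa(5+3x^2),\qquad L=\kappa^3(5+9x^2).
\]
The convexity of $\psi$ and the optimality of $\lambda$ yield
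\begin{equation}\label{eq:foc}
0<D\le\widetilde D,\qquad e^{zD}\le\eta\le e^{z\widetilde D},\qquad
\eta\widetilde D\ge P\ \text{ with equality if }x>0.
\end{equation}

We bound $V_{\tau-1}(\pi_{t+1})$ by using this same $\lambda$. With probability $v$ an arm other than $i$ is pulled. By \eqref{eq:jensen} and concavity in $\tau$, the expected decrease of $\Psi$ in this case is at least
\[
\partial_\tau\Psi_\tau(\pi,\lambda)=\frac u{2\sqrt q}(G+\eta).
\]
With probability $u$ arm $i$ is pulled. In this case we use $\Psi_{\tau-1}\le\Psi_\tau$ and apply \eqref{eq:pinsker} to both terms of $\Psi_\tau$. The differences of means are $\frac67D/\sqrt q$ for the first term and $\frac67\widetilde D/\sqrt q$ for the second. So the expected decrease is at least
\[
\frac v{2\sqrt q}\cdot\frac{36}{49}\big(LD^2+\eta\widetilde D^2\big).
\]
Finally $r_i(\pi)=\frac{uv}{2\sqrt q}\cdot\frac{12}7D$. Taking the factor $3/20$ into account, \eqref{eq:drift} follows from
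\begin{equation}\label{eq:key}
\frac{80}7D\le G+\eta+\frac{36}{49}\big(LD^2+\eta\widetilde D^2\big).
\end{equation}

\step{Step 5: proof that \eqref{eq:foc} implies \eqref{eq:key}.}
We treat three ranges of $x$. In all of them $\eta\widetilde D^2\ge P^2/\eta$.

\medskip\noindent\emph{The range $0\le x\le1/3$.}
Here $G$ and $L$ are concave functions of $x^2$. Both equal $5$ at $x=0$, and both equal $16\sqrt8/9>5+1/45$ at $x=1/3$. Hence $G,L\ge5+x^2/5$. Maximizing over $D$ gives
\begin{equation}\label{eq:small}
\frac{80}7D-\frac{36}{49}LD^2-G\le\frac{400}{9L}-G\le\frac{35}9-\frac{x^2}2,
\end{equation}
because $m\mapsto400/(9m)-m$ has derivative less than $-5/2$ on $[5,5.03]$.

Next, \eqref{eq:foc} gives $\eta\ge1$ and
\[
\eta\log\eta\le zP\le\frac{x(2+3x+3x^2)}{1+x}\le(1+2x)\frac{2x}{1+x}\le(1+2x)\log(1+2x).
\]
Thus $\eta\le1+2x$. Since $P\ge2$ we also have $1+2x\le\frac67P$. The function $\eta\mapsto\eta+\frac{36}{49}P^2/\eta$ decreases on $(0,\frac67P]$, so by \eqref{eq:small} it suffices to show that the following polynomial is nonnegative:
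\begin{multline*}
(1+2x)^2+\frac{36}{49}P^2-(1+2x)\Big(\frac{35}9-\frac{x^2}2\Big)\\
=\frac{22}{441}-\frac{370}{441}x+\frac{513}{98}x^2-\frac{383}{49}x^3-\frac{216}{49}x^4+\frac{324}{49}x^6.
\end{multline*}
Dropping the last term and using $x^4\le x^3/3$, we find that it is at least
\[
0.049-0.84x+5.23x^2-9.3x^3=3.1(x-0.12)^2(1-3x)+0.00436+x(0.03792-0.102x).
\]
Each of the three terms on the right is nonnegative on $[0,1/3]$.

\medskip\noindent\emph{The range $1/3\le x\le4/5$.}
Let $y=9/5-x$ and $\ell=\kappa L=5-x^2-13x^4+9x^6$. On this range $y\le3/2$ and $\ell\le5$. Define
\[
Z(x)=\log\frac{\kappa ye^{xy}}P,\qquad
W(x)=\frac{12}7\,\frac P\kappa+5+3x^2+\frac{36}{49}\ell y^2-\frac{80}7y.
\]
We show below that $Z$ and $W$ are positive, and first explain why this suffices. By \eqref{eq:foc}, $De^{zD}\le P<\kappa ye^{z\kappa y}$, so $D\le\kappa y$. The function $D\mapsto\frac{80}7D-\frac{36}{49}LD^2$ increases on $[0,\kappa y]$, since $\ell y\le15/2<70/9$. Moreover $\eta+\frac{36}{49}P^2/\eta\ge\frac{12}7P$. Therefore the right side of \eqref{eq:key} exceeds the left side by at least $\kappa W(x)$.

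Direct evaluation gives the following values, rounded down.
\[
\begin{array}{c|cccccc}
x&1/3&0.4&0.5&0.6&0.7&0.8\\\hline
P/\kappa&2.357&2.409&2.453&2.440&2.339&2.106\\
Z&0.014&0.017&0.014&0.010&0.015&0.054\\
W&0.104&0.153&0.162&0.119&0.085&0.127
\end{array}
\]
On an interval of length at most $0.1$, a function whose second derivative is at most $C\ge0$ is bounded below by the smaller of its two endpoint values minus $C/800$. So we only need upper bounds on $Z''$ and $W''$.

With $\omega=2+3x+3x^2$,
\[
Z''=-\frac1{y^2}-2+\frac{2x}{(1-x^2)^2}+\frac{6\omega-15}{\omega^2}\le-\frac75+\frac{2x}{(1-x^2)^2}.
\]
This is at most $4$ for $x\le0.7$ and at most $11$ for $x\le0.8$. As $4/800<0.010$ and $11/800<0.015$, we get $Z>0$.

For $W$, observe first that $P/\kappa$ is concave on $[1/3,1)$, because
\[
(P/\kappa)''=\kappa^{-5}(1-x)(2-13x-9x^2+6x^3+6x^4)\le\kappa^{-5}(1-x)(2-10x)<0.
\]
On $[1/3,4/5]$ we also have $\ell''=-2-156x^2+270x^4\le9$ and
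\[
-\ell'y=xy\,(2+52x^2-54x^4)\le0.81\times14.52<11.8.
\]
Consequently $(\ell y^2)''=\ell''y^2-4\ell'y+2\ell\le78$, and $W''\le6+\frac{36}{49}\cdot78<64$. As $64/800<0.085$, we get $W>0$.

\medskip\noindent\emph{The range $4/5\le x<1$.}
The concave function $P/\kappa$ is smaller at $0.8$ than at $0.7$, so it decreases on $[0.8,1)$. On this interval $P/\kappa<2.11<e^x$. Hence $De^{zD}\le P<\kappa e^{z\kappa}$, which gives $D\le\kappa$ and $G\ge6.92D$. In addition $\eta\ge e^{zD}\ge e\,zD$ and $\eta\widetilde D^2\ge PD$. The right side of \eqref{eq:key} is thus at least
\[
D\Big(6.92+e\,z+\frac{36}{49}P\Big).
\]
The bracket increases with $x$, since $z'=\kappa^{-3}>4$ and $P'\ge-8$. At $x=4/5$ it exceeds $11.47>80/7$. This proves \eqref{eq:key}, and with it the theorem.
\end{proof}

\section{The exact constant of Thompson Sampling for two-level priors}\label{sec:two}

Call a prior \emph{two-level} if there are numbers $a>b$ such that, almost surely, every mean belongs to $\{a,b\}$ and the largest mean is $a$. The set of arms with mean $a$ may have any law, and the rewards need not be Bernoulli. The priors in the usual proof of the $\sqrt{nK}$ lower bound are of this kind. For a standard exponential variable $\mathcal E$, let
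\[
\varphi(\xi)=\E\min\{\xi,2/\mathcal E\}=\int_0^\xi\big(1-e^{-2/w}\big)\,\mathrm dw,
\qquad
\gamma=\sup_{\xi>0}\frac{\varphi(\xi)}{2\sqrt\xi}.
\]
Numerically $\gamma\approx0.6857$. The value $\varphi(6)=3.358\ldots$ already shows that $\gamma>0.685$.

\begin{theorem}\label{th:two}
Let $c(n,K)$ be the supremum of $\BR_n/\sqrt{nK}$ for Thompson Sampling, over all two-level priors and all choices of $i^*$. Then
\[
\lim_{N\to\infty}\ \sup_{K\ge2,\ n\ge NK}c(n,K)=\lim_{N\to\infty}\ \liminf_{K\to\infty}\,c(NK,K)=\gamma.
\]
In particular the prior-free bound of Theorem~\ref{th:main} fails if $0.9$ is replaced by a number smaller than $\gamma$.
\end{theorem}

The lower bound uses a small-gap diffusion limit, a regime studied for Thompson Sampling in \cite{KW21,FG21}. Here the number of arms goes to infinity first, which makes the limit explicit.

The last assertion of the theorem does not depend on how ties are broken. In the Bernoulli prior of Step 3 below, lower by $\alpha$ the means of the arms tied with $i^*$. The best arm becomes unique, and for fixed $n$ and $K$ the regret is continuous as $\alpha\to0$.

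\begin{proof}
Steps 1 and 2 give the upper bound, and Steps 3 and 4 give the lower bound. Write $\Delta=a-b$.

\step{Step 1: a sufficient condition on the potential.}
Fix an arm $i$. Let $u=\pi(i^*=i)$ as before, but now let $v=\pi(\mu_i=b)\le1-u$. Pulls of arm $i$ contribute $\Delta uv$ to the expected regret of a round. For a differentiable $f$ as in \eqref{eq:jensen}, consider
\[
V_\tau(\pi)=\frac1{4\Delta}\bar f(4\Delta^2\tau u,v),\qquad\xi=\frac{4\Delta^2\tau u}v.
\]
If $uv=0$, the potential does not increase in expectation and arm $i$ causes no regret. Otherwise, suppose that a pull of arm $i$ lowers $V_\tau$ in expectation by at least $\Delta v\beta(\xi)$, where
\begin{equation}\label{eq:crit}
f'(\xi)+\beta(\xi)\ge1\quad\text{for all }\xi>0.
\end{equation}
Since $\partial_\tau V_\tau=\Delta uf'(\xi)$, the two cases considered in Step 4 of the previous proof give an expected decrease per round of at least
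\[
(1-u)\Delta uf'(\xi)+u\Delta v\beta(\xi)\ge\Delta uv.
\]
The total contribution of arm $i$ is then at most $V_n(\pi_0)\le f(4\Delta^2np_i)/(4\Delta)$. Summing over $i$ and using concavity, we obtain
\begin{equation}\label{eq:twolevel}
\BR_n\le\frac K{4\Delta}\,f\Big(\frac{4\Delta^2n}K\Big).
\end{equation}
For $f\in\mathcal M$, inequality \eqref{eq:pinsker} lets us take $\beta(\xi)=-\xi^2f''(\xi)/2$.

\step{Step 2: the upper bound.}
Fix $\eps\in(0,1)$ and let $J=[\eps^2/4,64/\eps^2]$. We first show that for $f=\varphi$ and small $\Delta$ one may take $\beta(\xi)=(1-\eps)e^{-2/\xi}\one_{\xi\in J}$.

Apply \eqref{eq:bayes} to the function $w\mapsto\varphi(\xi w)$, with $g=(v/u)\one_{i^*=i}$ and $h=\one_{\mu_i=b}$. Then $s=1/2$, and the expected decrease of $4\Delta V_\tau$ on a pull of arm $i$ equals
\[
2v\big(\Phi(1/2)-\E_\nu\Phi(S)\big),\qquad\text{where }\Phi(s)=\bar\varphi(\xi s,1-s).
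\]
The function $\Phi$ is concave, with $\Phi''(1/2)=-16e^{-2/\xi}$. Let $R\ge0$ be its tangent at $1/2$ minus $\Phi$, and let $C=8(1-\eps)e^{-2/\xi}$. By compactness there is $\delta=\delta(\eps)>0$ such that $R(s)\ge C(s-\frac12)^2$ whenever $\xi\in J$ and $|s-\frac12|\le\delta$. For $\Delta\le\delta$, the convexity of $R$ then gives
\[
R(s)\ge C\big(\Delta|s-\tfrac12|-\Delta^2/4\big)\quad\text{for all }s\in[0,1].
\]
Moreover $\E_\nu|S-\frac12|=\frac12\mathrm{TV}(\nu_g,\nu_h)\ge\Delta/2$. The decrease is therefore at least $vC\Delta^2/2$, as claimed.

If $\Delta\le\delta$, use $f(\xi)=\varphi(\xi)/(1-\eps)+\eps\sqrt\xi$. We get
\[
f'(\xi)+\beta(\xi)\ge1-e^{-2/\xi}+e^{-2/\xi}\one_{\xi\in J}+\frac\eps{2\sqrt\xi}+\frac{\eps\sqrt\xi}8\ge1,
\]
because one of the last two terms exceeds $1$ outside $J$. By \eqref{eq:twolevel},
\[
\BR_n\le\Big(\frac\gamma{1-\eps}+\frac\eps2\Big)\sqrt{nK}.
\]

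If $\Delta>\delta$, use $f(\xi)=2\log(1+\xi)=2\int_1^\infty\frac\xi{\xi+w}\frac{\mathrm dw}w$, which lies in $\mathcal M$. Condition \eqref{eq:crit} holds since $2/(1+\xi)+\xi^2/(1+\xi)^2\ge1$. Hence
\[
\BR_n\le\frac K{2\delta}\log\Big(1+\frac{4n}K\Big),
\]
which is $o(\sqrt{nK})$ as $n/K\to\infty$. Since $\eps$ is arbitrary, the first limit in the theorem is at most $\gamma$.

\step{Step 3: a prior with many arms.}
Fix integers $N,m\ge1$ and $\Delta\in(0,1)$. Let $n=NK$, $a=(1+\Delta)/2$, $b=(1-\Delta)/2$ and $\eps=K^{-1/4}$. The rewards are Bernoulli. Draw $i^*$ uniformly and give it mean $a$. Independently, give each other arm mean $a$ with probability $\eps$, and mean $b$ otherwise. These extra good arms keep the normalization of the posterior nearly constant, as we now check.

Let $\P_0$ be the law obtained by running the same policy when all $K$ means are independent and equal to $a$ with probability $\eps$. Let $\mathcal L_{i,t}$ be the likelihood ratio of $a$ against $b$ for the rewards of arm $i$ seen before round $t$, and put
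\[
w_{i,t}=\frac{\mathcal L_{i,t}}{1-\eps+\eps\mathcal L_{i,t}},\qquad Y_t=\frac1K\sum_{i=1}^Kw_{i,t}.
\]
Then $Y_t$ is the density of the law of $H_t$ with respect to its law under $\P_0$, and
\begin{equation}\label{eq:post}
\pi_t(i^*=i)=\frac{w_{i,t}}{KY_t},\qquad\pi_t(\mu_i=a)\le\pi_t(i^*=i)+\eps w_{i,t}.
\end{equation}
Under $\P_0$, the variable $\eps KY_t$ is the conditional expectation of the number of arms with mean $a$. So $Y_t$ is a $\P_0$-martingale with mean $1$ and variance at most $1/(\eps K)$.

Let $\Omega=\{Y_t\ge1-\eps\text{ for all }t\le n\}$. At the first time this condition fails, the density $Y_t$ is below $1$. Together with Doob's inequality, this gives
\[
\P(\Omega^c)\le\P_0(\Omega^c)\le\frac1{\eps^3K}=K^{-1/4}.
\]

Let $\Lambda_s$ be the likelihood ratio of the first $s$ rewards of arm $i^*$, so that $\Lambda_s\le(a/b)^s$. Suppose that $\Omega$ holds and $T_{i^*}(t-1)=s<m$. By \eqref{eq:post}, arm $i^*$ is pulled with probability at most
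\[
\rho_s=\frac{\Lambda_s}{(1-\eps)^2K},
\]
and $v_{i,t}:=\pi_t(\mu_i=b)$ satisfies $v_{i^*,t}=1-o(1)$ uniformly as $K\to\infty$.

Condition on $\theta$ and on all rewards. We may realize the policy with independent uniform variables $U_t$, in such a way that $i^*$ is pulled exactly when $U_t$ is below its sampling probability. Consider a counter that starts at $0$ and moves from $s$ to $s+1$ when $U_t\le\rho_s$. On $\Omega$, induction shows that it dominates $T_{i^*}$ until the time $\sigma$ at which it reaches $m$. This time is a sum of geometric variables with parameters $\rho_0,\dots,\rho_{m-1}$. Hence, as $K\to\infty$, $\sigma/K$ converges in law to
\[
\Sigma_m=\sum_{s=0}^{m-1}\mathcal E_s/\Lambda_s,
\]
where the $\mathcal E_s$ are standard exponentials, independent of each other and of $(\Lambda_s)$.

Since $I_t$ and $i^*$ have the same law given $H_t$,
\[
\BR_n=\Delta\,\E\sum_{t=1}^nv_{I_t,t}=\Delta\,\E\sum_{t=1}^nv_{i^*,t}\ge(1-o(1))\,\Delta\,\E\big[\one_\Omega\min\{n,\sigma\}\big].
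\]
We conclude that
\begin{equation}\label{eq:limitK}
\liminf_{K\to\infty}c(NK,K)\ge\frac\Delta{\sqrt N}\,\E\min\{N,\Sigma_m\}.
\end{equation}

\step{Step 4: letting the gap vanish.}
Fix $\xi,\zeta>0$. Choose $\Delta=\sqrt{\xi/(4N)}$ and $m=\lfloor\zeta/(4\Delta^2)\rfloor$, and let $N\to\infty$. The right side of \eqref{eq:limitK} equals
\[
\frac{\E\min\{\xi,4\Delta^2\Sigma_m\}}{2\sqrt\xi}.
\]
The random walk $\log\Lambda_s$ has increments $\pm\log(a/b)$, with mean asymptotic to $2\Delta^2$ and variance asymptotic to $4\Delta^2$. By Donsker's theorem, $4\Delta^2\sum_{s<m}\Lambda_s^{-1}$ converges in law to $\int_0^\zeta e^{-B_r-r/2}\,\mathrm dr$, where $B$ is a standard Brownian motion. The same holds for $4\Delta^2\Sigma_m$, because its conditional variance $16\Delta^4\sum_{s<m}\Lambda_s^{-2}$ tends to $0$ in probability.

Dufresne's identity \cite{Duf90} states that for $k>0$ the variable $\int_0^\infty e^{2(B_r-kr)}\,\mathrm dr$ has the law of $1/(2\Gamma_k)$, where $\Gamma_k$ is a gamma variable with shape $k$ and scale $1$. Taking $k=1$ and rescaling time, $\int_0^\infty e^{-B_r-r/2}\,\mathrm dr$ has the law of $2/\mathcal E$. Letting $\zeta\to\infty$ we obtain
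\[
\liminf_{N\to\infty}\ \liminf_{K\to\infty}\,c(NK,K)\ge\frac{\varphi(\xi)}{2\sqrt\xi}.
\]
The supremum of the right side over $\xi$ is $\gamma$.
\end{proof}

\section{Optimality of the prior-dependent bound}\label{sec:prior}

Let $\chi(w)=\min\{w,\sqrt w\}$. For a probability vector $p$, define
\[
\mathcal R_n(p)=\sum_{i=1}^K\chi\big(np_i(1-p_i)\big).
\]
By Theorem~\ref{th:main}, Thompson Sampling has $\BR_n\le\mathcal R_n(p)$ whenever $i^*$ has law $p$. No guarantee that depends only on $n$ and $p$ can be of smaller order.

\begin{theorem}
For every $n$ and every probability vector $p$ on $[K]$, there is a prior on Bernoulli rewards under which the best arm is unique and has law $p$, and every strategy has
\[
\BR_n\ge\mathcal R_n(p)/65.
\]
\end{theorem}

We use the instances with which Lattimore \cite{Lat15} described the achievable trade-offs between the worst-case regrets against different arms. He attained these trade-offs with a suitably tuned version of the MOSS algorithm of \cite{AB09}. Theorem~\ref{th:main} shows that Thompson Sampling reaches the corresponding Bayesian rate with no tuning and no knowledge of $n$.

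\begin{proof}
Assume that $p_1\ge p_2\ge\dots\ge p_K$, and that $p_1<1$, since otherwise $\mathcal R_n(p)=0$.

\step{Step 1: the prior.}
Let $\mathcal S$ be the set of even indices $i$ with $p_i>0$. Then $\sum_{i\in\mathcal S}p_i\le1/2$. As $\chi$ is increasing and subadditive,
\[
\mathcal R_n(p)\le2\sum_{i\ge2}\chi(np_i)\le4\sum_{i\in\mathcal S}\chi(np_i).
\]
Set $\Delta_i=\chi(np_i)/(4np_i)\le1/4$ for $i\in\mathcal S$, and $\Delta_i=\alpha$ for $i\notin\mathcal S$. Draw $i^*$ from $p$. Let arm $i$ have mean $\frac12+\Delta_i$ if $i=i^*$, and $\frac12-\Delta_i$ otherwise. For small $\alpha>0$ the best arm is unique. As $\alpha\to0$ with $n$ fixed, the regret converges uniformly over strategies. It is therefore enough to prove $\BR_n\ge\mathcal R_n(p)/64$ for $\alpha=0$.

\step{Step 2: a change of measure.}
When $\alpha=0$, all values $i^*\notin\mathcal S$ induce the same law $\P_0$ on histories. Let $\P_i$ be the law given $i^*=i$. Pulling $j\ne i^*$ costs $\Delta_{i^*}+\Delta_j$, so
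\[
\BR_n\ge\sum_{i\in\mathcal S}\Delta_i\Big(\tfrac12\E_0T_i(n)+p_i\big(n-\E_iT_i(n)\big)\Big).
\]
If $\E_0T_i(n)\ge np_i/2$, the $i$-th bracket is at least $np_i/4$. Otherwise the chain rule for relative entropy gives
\[
\mathrm{KL}(\P_0,\P_i)=2\Delta_i\log\frac{1+2\Delta_i}{1-2\Delta_i}\cdot\E_0T_i(n)\le9\Delta_i^2\cdot\frac{np_i}2\le\frac9{32}.
\]
Pinsker's inequality then yields $\E_iT_i(n)\le n/4+3n/8$, and the bracket is at least $3np_i/8$. In both cases the $i$-th term is at least $\chi(np_i)/16$. Summing over $\mathcal S$ gives $\BR_n\ge\mathcal R_n(p)/64$.
\end{proof}

\end{document}
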